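# A rescaling-based algorithm for sum-of-linear-ratios problems with complexity governed by the quasiconvexity defect

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a sum $\varphi$ of $p$ linear ratios with positive denominators over a polytope. Existing complexity estimates for branch and bound depend on the ranges of the individual ratios. We replace these ranges by the quasiconvexity defect $D$ of the sum, that is, the largest amount by which $\varphi$ on a segment exceeds its values at both ends. First, we group the ratios so that little cancellation is possible between groups. Second, we construct a linear relaxation in coordinates fitted to the near-optimal set. Third, we refit these coordinates whenever the optimality gap is halved. The resulting algorithm does not need to know $D$. It finds an $\epsilon$-optimal solution with at most
$$C_p\Big(1+\log^+(\Omega/\epsilon)+\min\big\{D/\epsilon,\sqrt{(1+\ln\kappa)D/\epsilon}\,\big\}^{p-1}\Big)$$
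linear programs. Here $C_p=2^{p^{O(1)}}$, $\Omega$ is the range of $\varphi$, and $\kappa$ measures the relative variation of the denominators. For fixed $p$ and rational data, the running time is polynomial in the input length, $\log(1/\epsilon)$ and $D/\epsilon$. In a deterministic query model, the last term of the bound is optimal up to a factor depending on $p$.

**Keywords:** global optimization; fractional program; branch and bound; quasiconvexity; computational complexity

**Mathematics Subject Classification:** 90C32, 90C26, 90C60

## 1. Introduction

The subject of this paper is the sum-of-linear-ratios problem
$$
(\mathrm{SLR})\quad\begin{cases}\min\ \varphi(x)=\displaystyle\sum_{i=1}^p\frac{u_i(x)}{v_i(x)}\\ \text{s.t. }\ x\in X:=\{x\in\mathbb R^n\mid Ax\le b\},\end{cases}
$$
where $p\ge2$, $A\in\mathbb R^{m\times n}$, $X$ is nonempty and bounded, and $u_i,v_i$ are affine with $v_i>0$ on $X$. The numerators may have any sign. We write $\varphi_*$ for the optimal value and call $x\in X$ *$\epsilon$-optimal* if $\varphi(x)\le\varphi_*+\epsilon$. We also put $\operatorname{osc}_T f=\max_Tf-\min_Tf$ and $\Omega=\operatorname{osc}_X\varphi$.

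SLR arises in finance, economics and computer vision; see the bibliography [2]. A single ratio can be minimized by one linear program (LP) through the Charnes–Cooper transformation [3], whereas SLR is NP-hard [4].

Most global methods for SLR are branch-and-bound (B&B) algorithms. Jiao and Liu [5], Jiao and Ma [6] and Luo et al. [7] use linear relaxations. Shen et al. [8] and Zhang et al. [1] use second-order cone relaxations and branch in dimension $p-1$. To state the estimate of [1], put
$$
R_i=\operatorname{osc}_X\frac{u_i}{v_i},\qquad \kappa_i=\frac{\max_X v_i/v_p}{\min_X v_i/v_p}\quad(i<p),\qquad R=\max_{i<p}R_i,\qquad\kappa=\max_{i<p}\kappa_i .
$$
With the parameters chosen there, Theorem 4 of [1] bounds the number of iterations by
$$
\Big(\prod_{i<p}R_i\Big)\Big(\frac1{4\epsilon}\sum_{i<p}\frac{\kappa_i-1}{R_i}\Big)^{(p-1)/2}.\tag{1.1}
$$
This is the strongest type of worst-case estimate that we know for B&B on SLR.

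Other guarantees measure the error on different scales. For fixed $p$ and under positivity assumptions on the numerators, the schemes of Depetrini and Locatelli [9] and Mittal and Schulz [10] make the error a small fraction of the optimal value. The error can be made a small fraction of the objective range for quadratic programs with few negative eigenvalues (Vavasis [11], Del Pia [12, 13]) and for integer polynomial programs in fixed dimension (see Hildebrand [14]). None of these scales vanishes when the objective is convex. Algorithms for approximately convex functions [15] do exploit near-convexity, but their error is a multiple of the distance from convexity.

In this paper the cost of solving SLR is bounded through the *quasiconvexity defect*
$$
D=\max_{x,x'\in X,\ x''\in[x,x']}\Big(\varphi(x'')-\max\{\varphi(x),\varphi(x')\}\Big),
$$
an analogue of the lack of convexity of Aubin and Ekeland [16]. It does not depend on how $\varphi$ is written as a sum, and it vanishes exactly when $\varphi$ is quasiconvex. Our algorithm finds an $\epsilon$-optimal point with at most
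$$
C_p\Big(1+\log^+\frac\Omega\epsilon+\min\Big\{\frac D\epsilon,\sqrt{\frac{(1+\ln\kappa)D}{\epsilon}}\Big\}^{p-1}\Big),\qquad C_p=2^{p^{O(1)}},\tag{1.2}
$$
LPs (Theorem 2). This follows from a finer bound that involves only the convex hulls of the sublevel sets (Theorem 1). For fixed $p$, it improves (1.1) in three respects.

1. The power of $1/\epsilon$ is attached to $D$ alone. Thus the cost is logarithmic in $1/\epsilon$ as long as $\epsilon\ge D$, however large the ranges are. For rational data, the error can be brought down to $\max\{\epsilon,D/\theta\}$ in time polynomial in the input length, $\log(1/\epsilon)$ and $\theta$ (Theorem 3).
2. The first entry of the minimum gives a bound free of $\kappa$.
3. The last term of (1.2) is always $O((R\ln\kappa/\epsilon)^{(p-1)/2})$ (Proposition 1). For equal $R_i$, (1.1) is at least $(R(\kappa-1)/(4\epsilon))^{(p-1)/2}$.

We know of no earlier estimate for SLR in terms of $D$. The constant $C_p$ is large, however, and (1.1) can be the smaller bound when the $R_i$ are very unequal. We make no claim about practical speed.

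Several tools are borrowed. A mesh of order $\sqrt\epsilon$ is used in [1, 11], and a polytope is rounded before meshing in [12]. Lemma 1 is essentially the simplex construction of Betke and Henk [17]. Lemma 2 is a multivariate relative of the separation of singularities in [18]. Counting rectangles through near-optimal points comes from the study of the cluster problem [19], and the change of variables in Lemma 5 is Minty's [20].

Section 2 develops the algorithm and its complexity. Section 3 compares it with earlier bounds and proves sharpness, and Section 4 concludes.

## 2. Theoretical framework

Throughout, $a\lesssim a'$ means $a\le2^{p^c}a'$ for an absolute constant $c$. The largest absolute value of a coefficient of a polynomial $P$ is $\|P\|$, and $|\cdot|$ is the Euclidean norm. By [3], optimizing a linear ratio with positive denominator over a polytope counts as one LP. Put
$$
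S_t=\{x\in X:\varphi(x)\le\varphi_*+t\},\qquad \Delta(t)=\max_{\operatorname{conv}S_t}\varphi-\varphi_* .
$$
Let $\ell\ge1$ be the least power of four with $2^\ell\ge\kappa$, so that $\ell\le6(1+\ln\kappa)$. Define
$$
G(\theta)=\min\{\theta,\sqrt{\ell\theta}\}^{p-1}.
$$
This function is nondecreasing and satisfies
$$
G(1)=1,\qquad G(\theta/2)\le G(\theta)/\sqrt2,\qquad G(a\theta)\le a^{p-1}G(\theta)\quad(a\ge1).\tag{2.1}
$$

### 2.1. Equivalent problem and its analysis

Let $T\subseteq X$ be a nonempty finite union of polytopes. We shall rewrite $\varphi$ near $T$ in coordinates in which its derivatives are controlled by $\operatorname{osc}_{\operatorname{conv}T}\varphi$.

**Lemma 1.** *Let $Z\subset\mathbb R^d$ be compact, $d\le2p$ and $z_0\in Z$. With $2d$ linear optimizations over $Z$ one can compute a $d\times r$ matrix $B$ of rank $r$, with $B_{al}=0$ for $a<l$, such that*

*(i) $Z\subseteq z_0+B[-1,1]^r$;*

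*(ii) every polynomial $P$ on $\mathbb R^r$ of degree at most $p^2$ satisfies $\|P\|\lesssim\max\{|P(\zeta)|:z_0+B\zeta\in\operatorname{conv}Z\}$.*

*Proof.* Start with the affine map $\rho(z)=z-z_0$ and process $a=1,\dots,d$ in turn. If the component $\rho_a$ vanishes on $Z$, do nothing. Otherwise take the next unused index $l$, choose $z_l\in Z$ maximizing $|\rho_a|$, and set
$$
\zeta_l(z)=\rho_a(z)/\rho_a(z_l),\qquad B_{\cdot l}=\rho(z_l),\qquad \rho(z)\leftarrow\rho(z)-\zeta_l(z)B_{\cdot l}.
$$
After step $a$, the first $a$ components of $\rho$ vanish on $Z$, and $\rho$ vanishes at all points chosen so far. The column created at step $a\ge l$ has its first nonzero entry in row $a$, which gives the rank and the shape of $B$. At the end, $z=z_0+B\zeta(z)$ and $|\zeta(z)|_\infty\le1$ on $Z$. This proves (i).

The matrix $U=(\zeta(z_1),\dots,\zeta(z_r))$ is unit upper triangular with entries in $[-1,1]$. Hence the entries of $U^{-1}$ are at most $2^r$ in absolute value. The set in (ii) contains $0$ and the columns of $U$, so it contains $U[0,1/r]^r$. Lagrange interpolation at $p^2+1$ equally spaced nodes in each variable bounds $\|P\circ U\|$ as required. Composing with $U^{-1}$ gives (ii). □

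Conversely, $|P|\lesssim\|P\|$ on $[-1,1]^r$ for such polynomials.

Join two indices $i,j$ if $\max_T(v_i/v_j)\le2\min_T(v_i/v_j)$. We call the connected components of this graph *groups*. On $T$, and hence on $\operatorname{conv}T$, the quotient $v_i/v_j$ varies by a factor of at most $2^{p-1}$ if $i,j$ lie in one group. Otherwise it varies by a factor greater than $2$. For a group $I$, put $v_I=v_{\max I}$ and $\varphi_I=\sum_{i\in I}u_i/v_i$.

Ratios in one group may cancel almost completely. The next lemma shows that different groups cannot.

**Lemma 2.** *Every group $I$ satisfies $\operatorname{osc}_{\operatorname{conv}T}\varphi_I\lesssim\omega:=\operatorname{osc}_{\operatorname{conv}T}\varphi$.*

*Proof.* We may assume that the complement $J$ of $I$ is nonempty. Put $\varphi_J=\varphi-\varphi_I$. Apply Lemma 1 to the image of $T$ under $x\mapsto(u_i/v_I,\,v_i/v_I)_{i\le p}$. This map preserves convex hulls. So in the coordinates $\zeta$, the image of $\operatorname{conv}T$ is a convex set $Y\subseteq[-1,1]^r$ containing $0$.

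Write $u_i/v_i=\alpha_i(\zeta)/\beta_i(\zeta)$ with $\alpha_i,\beta_i$ affine, where $\beta_i$ is the positive multiple of $v_i/v_I$ with $\max_Y\beta_i=1$. Then $\|\beta_i\|\lesssim1$ for all $i$, and $\beta_i\ge2^{-p}$ on $Y$ for $i\in I$. With $Q_I=\prod_{i\in I}\beta_i$ and $Q_J=\prod_{j\in J}\beta_j$, write
$$
\varphi_I-\varphi_I|_{\zeta=0}=\frac{P_I}{Q_I},\qquad \varphi_J-\varphi_J|_{\zeta=0}=\frac{P_J}{Q_J},\qquad P=P_IQ_J+P_JQ_I .
$$
Since $|P|\le\omega$ on $Y$, Lemma 1 gives $\|P\|\lesssim\omega$.

Fix $\zeta\in Y$. The functions $P_I(s\zeta)/s$ and $P_J(s\zeta)/s$ are polynomials in $s$ of degrees less than $|I|$ and $|J|$. Comparing powers of $s$ in
$$
\frac{P_I(s\zeta)}{s}\,Q_J(s\zeta)+\frac{P_J(s\zeta)}{s}\,Q_I(s\zeta)=\frac{P(s\zeta)}s
$$
gives a $p\times p$ linear system for their coefficients. Its right-hand side is $\lesssim\omega$. Its matrix has entries $\lesssim1$ and is the Sylvester matrix of $Q_I(s\zeta)$ and $Q_J(s\zeta)$, with formal degrees $|I|$ and $|J|$. By multiplicativity of the resultant, the determinant is
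$$
\pm\prod_{i\in I,\,j\in J}W_{ij}(\zeta),\qquad W_{ij}(\zeta)=\beta_i(0)\beta_j(\zeta)-\beta_j(0)\beta_i(\zeta).
$$
Multiplying the system by the adjugate matrix yields $|P_I\prod W_{ij}|\lesssim\omega$ on $Y$. This product has degree at most $p^2$, so $\|P_I\prod W_{ij}\|\lesssim\omega$.

For $i\in I$ and $j\in J$, the maximum of $\beta_j/\beta_i$ on $Y$ is at least $1$ and exceeds twice the minimum. Hence $\beta_j/\beta_i$ differs somewhere on $Y$ from its value at $0$ by at least $1/4$. There $|W_{ij}|\ge4^{-p-1}$, and so $1\lesssim\|W_{ij}\|$.

Gelfond's inequality [21, Lemma 1.6.11] gives $\prod_a\|P_a\|\le e^{d}\|\prod_aP_a\|$ for any polynomials $P_a$, where $d$ is the sum of the partial degrees of the product. Here $d\le2p^3$, and therefore $\|P_I\|\lesssim\omega$. Since $Q_I\ge2^{-p^2}$ on $Y$, the lemma follows. □

We now construct the equivalent problem. Fix $x_T\in T$. For each group $I$, let $w_I(x)\in\mathbb R^{2|I|-1}$ list first the quotients $v_i/v_I$ with $i\in I\setminus\{\max I\}$, and then the quotients $u_i/v_I$ with $i\in I$. Apply Lemma 1 to $w_I(T)$ with base point $z_I=w_I(x_T)$, obtaining a matrix $B_I$ of rank $r_I$. For $i\in I$, let $\tau_i$ be the power of two with $\tau_i\le\min_Tv_i/v_I<2\tau_i$. Define
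$$
K=\big\{x\in X:\ w_I(x)\in z_I+B_I[-1,1]^{r_I}\ \text{ and }\ v_i(x)\ge\tau_iv_I(x)\ \text{ for all } I \text{ and } i\in I\big\}.
$$
This polytope contains $T$, and it is cut from $X$ by $O(p)$ linear constraints.

On $K$ we have $w_I=z_I+B_I\zeta_I$, where the components of $\zeta_I(x)$ are linear ratios with denominator $v_I$. Split $\zeta_I=(\xi_I,y_I)$, where $\xi_I$ consists of the first $n_I=\min\{r_I,|I|-1\}$ components. For $i\in I$, the quotient $\alpha_i=u_i/(\tau_iv_I)$ is affine in $\zeta_I$. By the shape of $B_I$, the quotient $\beta_i=v_i/(\tau_iv_I)$ is affine in $\xi_I$ alone. Put
$$
F_I=\sum_{i\in I}\frac{\alpha_i}{\beta_i}-\varphi_I(x_T)=\frac{P_I}{Q_I},\qquad Q_I=\prod_{i\in I}\beta_i,\qquad
\mathcal D_I=\{\zeta\in[-1,1]^{r_I}:\beta_i\ge1\ \forall i\in I\}.
$$
The domain $\mathcal D_I$ contains $\zeta_I(K)$. It is the product of a convex set in $\xi$ and a cube in $y$. For fixed $\xi$, the function $F_I$ is affine in $y$.

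Write $F_I$ and each of its first and second partial derivatives as a polynomial divided by $Q_I^3$. Let $M$ be $2p$ times the largest sum of absolute values of the coefficients of one of these polynomials, over all groups.

**Lemma 3.** *On $\mathcal D_I$, the function $F_I$ and its first and second partial derivatives are at most $M/(2p)$ in absolute value. Moreover,*
$$\operatorname{osc}_K\varphi\le M\lesssim\operatorname{osc}_{\operatorname{conv}T}\varphi .$$

*Proof.* The first statement holds because $Q_I\ge1$ on $\mathcal D_I$. It implies $\operatorname{osc}_K\varphi\le M$. On the image of $\operatorname{conv}T$ we have $1\le\beta_i\le2^p$ and $|F_I|\le\operatorname{osc}_{\operatorname{conv}T}\varphi_I$. Lemmas 1 and 2 then give $\|\beta_i\|\lesssim1$ and $\|P_I\|\lesssim\operatorname{osc}_{\operatorname{conv}T}\varphi$. The quotient rule gives the bound on $M$. □

If $M=0$, then $\varphi$ is constant on $K$. Otherwise put $f_I=F_I/M$ and consider
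$$
\mathrm{EP}(T)\quad\begin{cases}\min\ \varphi(x_T)+M\sum_If_I\big(\xi_I(x),y_I(x)\big)\\ \text{s.t. }\ x\in K.\end{cases}
$$
Its objective equals $\varphi$. If $S_0\subseteq T$, it therefore has the same minimizers as SLR. Constructing it takes $O(p^2)$ LPs for each polytope of $T$.

Let $g_I=\nabla_\xi f_I$, which is also affine in $y$. By Lemma 3, for $(\xi,y),(\xi',y)\in\mathcal D_I$,
$$
\begin{aligned}
|g_I(\xi',y)-g_I(\xi,y)|_\infty&\le|\xi'-\xi|_\infty,\\
|f_I(\xi',y)-f_I(\xi,y)-g_I(\xi,y)^\top(\xi'-\xi)|&\le\tfrac12|\xi'-\xi|^2 .
\end{aligned}\tag{2.2}
$$
We write $f_I(x)$ and $g_I(x)$ for the values at $\zeta_I(x)$.

### 2.2. Linear relaxation strategy

Assume $M>0$. Let $q$ be the number of groups, and put $k=\sum_In_I\le p-q$. Let $I_0$ be the group containing $p$, and call the other $q-1$ groups *outer*.

Let $\operatorname{lg}$ be the piecewise linear function that agrees with $\log_2$ at the powers of two. Put $\varsigma_I=v_I/v_p$, and for an outer group define
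$$
\sigma_I(x)=\ell^{-1}\operatorname{lg}\big(\varsigma_I(x)/\min\nolimits_X\varsigma_I\big)\in[0,1].
$$
The derivative of $\operatorname{lg}z$ with respect to $\ln z$ lies in $[1,2]$. Hence $s_I=\ln(\varsigma_I(x')/\varsigma_I(x))$ has the sign of $\sigma_I(x')-\sigma_I(x)$, and
$$
|s_I|\le\ell\,|\sigma_I(x')-\sigma_I(x)|\le2|s_I|.\tag{2.3}
$$

Let $\Psi(x)\in[-1,1]^{2(k+q-1)}$ list $\xi_I(x),g_I(x)$ for all groups and $\sigma_I(x),f_I(x)$ for the outer groups. A *rectangle of level $j\ge0$* is a closed cell of the grid on this cube whose edges are
$$
h=2^{-j}\ \text{ in the coordinates }\xi,g,\qquad \eta=\max\{h^2,h/\sqrt\ell\}\ \text{ in the coordinates }\sigma,f .
$$
Both edges are powers of two, so the grids are nested. One checks directly that
$$
h^2\le\eta\le h,\qquad\eta\min\{1,\ell\eta\}=h^2,\qquad\eta^{-(p-1)}=G(4^j).\tag{2.4}
$$

Fix a rectangle $H$ of level $j$. Denote the $g$- and $f$-components of its lower corner by $g_I^H$ and $f_I^H$. Let $K_H^0$ be the polytope of all $x\in K$ whose coordinates $\xi_I(x),\sigma_I(x)$ lie in the corresponding edges of $H$. If it is empty, put $K_H=\emptyset$. Otherwise take a vertex $x^H$ of it, put $\xi_I^H=\xi_I(x^H)$, and define
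$$
\hat f_I(x)=f_I\big(\xi_I^H,y_I(x)\big)+(g_I^H)^\top\big(\xi_I(x)-\xi_I^H\big).
$$
This is a linear ratio with denominator $v_I$. Let $K_H$ be the polytope of all $x\in K_H^0$ with
$$
\big|g_I(\xi_I^H,y_I(x))-g_I^H\big|_\infty\le2h\quad(\text{all }I),\tag{2.5}
$$
$$
|\hat f_I(x)-f_I^H|\le3p\eta\quad(\text{outer }I).\tag{2.6}
$$
Put $\chi_I(x)=\varsigma_I(x)/\varsigma_I(x^H)$ if $\ell\eta\le1$, and $\chi_I=0$ otherwise. The relaxation is
$$
\mathrm{LP}(H)\quad\begin{cases}\min\ \psi_H(x)=\varphi(x_T)+M\Big[\hat f_{I_0}(x)+\displaystyle\sum_{I\text{ outer}}\Big(f_I^H+\chi_I(x)\big(\hat f_I(x)-f_I^H\big)\Big)\Big]\\ \text{s.t. }\ x\in K_H.\end{cases}
$$
The factor $\chi_I$ cancels the denominator $v_I$. So $\psi_H$ is a single linear ratio with denominator $v_p$.

**Lemma 4.** *Put $E_j=6p^2M4^{-j}$.*

*(i) If $x\in K$ and $\Psi(x)\in H$, then $x\in K_H$.*

*(ii) If $x\in K_H$, then $|\varphi(x)-\psi_H(x)|\le E_j$, and each coordinate of $\Psi(x)$ is within $6p$ edge lengths of that of the lower corner of $H$.*

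*Proof.* Let $x\in K_H^0$. Then $|\xi_I(x)-\xi_I^H|_\infty\le h$, so (2.2) gives
$$|g_I(x)-g_I(\xi_I^H,y_I(x))|_\infty\le h.$$
If (2.5) holds as well, then (2.2) gives
$$|f_I(x)-\hat f_I(x)|\le2n_Ih^2+\tfrac12n_Ih^2\le3n_Ih^2 .$$
When $\Psi(x)\in H$, the first estimate yields (2.5), and the second then yields (2.6). This proves (i).

For $x\in K_H$, the same estimates give $|g_I(x)-g_I^H|_\infty\le3h$ and, for outer $I$, $|f_I(x)-f_I^H|\le6p\eta$. By (2.3) we have $|1-\chi_I(x)|\le2\min\{1,\ell\eta\}$. Using (2.4),
$$
\frac{|\varphi-\psi_H|}M\le\sum_I|f_I-\hat f_I|+\sum_{I\text{ outer}}|1-\chi_I|\,|\hat f_I-f_I^H|\le3ph^2+6p(p-1)h^2\le6p^2h^2 .\qquad\square
$$

### 2.3. Branching rule of rectangles

To branch on a rectangle of level $j$, we replace it by the at most $4^{2(p-1)}$ rectangles of level $j+1$ inside it. The branching space has dimension up to $2(p-1)$, but near-optimal points occupy only a thin part of it.

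**Lemma 5.** *The set $\Psi(K\cap S_{4E_j})$ meets $\lesssim G(4^j)$ rectangles of level $j$.*

*Proof.* Put $\nu_I=2\xi_I-g_I$ for all groups and $\mu_I=f_I+\sigma_I$ for the outer groups. Sort the points of $K\cap S_{4E_j}$ into classes by a grid with edge $h$ in $\nu$ and edge $\eta$ in $\mu$. There are $\lesssim h^{-k}\eta^{-(q-1)}$ classes.

Let $x,x'$ lie in one class. The prefix $\delta$ denotes the value at $x'$ minus the value at $x$. Let $x''\in K$ be the convex combination of $x$ and $x'$ with weights proportional to $1/v_p(x)$ and $1/v_p(x')$. With $s_I$ as in (2.3) and $s_{I_0}=0$,
$$
\zeta_I(x'')=(1-\lambda_I)\zeta_I(x)+\lambda_I\zeta_I(x'),\qquad
\lambda_I=\frac{\varsigma_I(x')}{\varsigma_I(x)+\varsigma_I(x')}=\frac12+\frac12\tanh\frac{s_I}2 .
$$
Since $f_I$ is affine in $y$,
$$f_I(x'')=(1-\lambda_I)f_I(\xi_I(x''),y_I(x))+\lambda_If_I(\xi_I(x''),y_I(x')).$$
Expanding these two terms by (2.2), at $\xi_I(x)$ and $\xi_I(x')$ respectively, gives
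$$
f_I(x'')\le\frac{f_I(x)+f_I(x')}2+\Big(\lambda_I-\frac12\Big)\delta f_I+\lambda_I(1-\lambda_I)\Big(\frac12|\delta\xi_I|^2-\delta g_I^\top\delta\xi_I\Big).
$$
We have $\delta g_I=2\delta\xi_I-\delta\nu_I$ with $|\delta\nu_I|_\infty\le h$. So the last bracket is at most $-|\delta\xi_I|^2+\frac12n_Ih^2$. For outer $I$, we have $\delta f_I=-\delta\sigma_I+\delta\mu_I$ with $|\delta\mu_I|\le\eta$.

Sum over $I$ and use $\varphi(x'')\ge\varphi_*\ge\frac12(\varphi(x)+\varphi(x'))-24p^2Mh^2$. This gives
$$
\sum_{I\text{ outer}}\frac12\tanh\frac{|s_I|}2\,\big(|\delta\sigma_I|-\eta\big)+\sum_I\lambda_I(1-\lambda_I)|\delta\xi_I|^2\le25p^2h^2.\tag{2.7}
$$
A term on the left can be negative only if $|\delta\sigma_I|<\eta$. In that case it is at least $-\frac12\eta\min\{1,\ell\eta\}=-h^2/2$, by (2.3) and (2.4). Hence every term in (2.7) is at most $26p^2h^2$.

If $|\delta\sigma_I|\ge2\eta$, then $|s_I|\ge\ell\eta$, and so $\tanh(|s_I|/2)\ge\frac13\min\{1,\ell\eta\}=h^2/(3\eta)$. The corresponding term of the first sum is then at least $h^2|\delta\sigma_I|/(12\eta)$. Thus, in all cases,
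$$
|\delta\sigma_I|\le312p^2\eta,\qquad|\delta f_I|\le313p^2\eta\qquad(I\text{ outer}).\tag{2.8}
$$

Suppose that $\ell\eta\le1$. Then $|s_I|\le312p^2$, so $\lambda_I(1-\lambda_I)\ge\frac14e^{-312p^2}$. The bound on the terms of (2.7) gives $|\delta\xi_I|\lesssim h$, and hence $|\delta g_I|\lesssim h$. Together with (2.8), this shows that the image of each class meets $\lesssim1$ rectangles. The total is $\lesssim h^{-k}\eta^{-(q-1)}\le\eta^{-(p-1)}$.

Suppose instead that $\ell\eta>1$, so that $\eta=h^2$. Split each class into $\lesssim h^{-k}$ parts according to the grid cell containing $\xi$. Within a part, $|\delta\xi_I|_\infty\le h$ and $|\delta g_I|_\infty\le3h$. By (2.8), the total is $\lesssim h^{-2k}\eta^{-(q-1)}\le\eta^{-(p-1)}$.

In both cases (2.4) completes the proof. □

### 2.4. Region reduction technique

Given $\mathrm{EP}(T)$ and $t>0$, the procedure $\mathrm{Reduce}(t)$ starts with all rectangles of level $0$ as candidates. At level $j$ it does the following.

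1. Solve $\mathrm{LP}(H)$ for every candidate $H$, and let $LB_j$ be the least value found.
2. Retain the candidates whose value is at most $LB_j+2E_j$, and put
$$T_j=\bigcup_{H\text{ retained}}\{x\in K_H:\psi_H(x)\le LB_j+2E_j\}.$$
3. If $4E_j\le t$, return $T_j$. Otherwise branch on the retained rectangles to obtain the candidates of level $j+1$.

**Lemma 6.** *If $S_0\subseteq T$ and $M>0$, then $\mathrm{Reduce}(t)$ returns a union $T'$ of polytopes with $S_0\subseteq T'\subseteq S_t$. The number of these polytopes and the number of LPs solved are $\lesssim1+G(M/t)$.*

*Proof.* Let $x^*\in S_0$, and suppose that $\Psi(x^*)$ lies in a candidate $H$ of level $j$. This holds for $j=0$. By Lemma 4, $x^*\in K_H$, $\psi_H(x^*)\le\varphi_*+E_j$ and $|LB_j-\varphi_*|\le E_j$. Hence $H$ is retained and $x^*\in T_j$, and the supposition passes to level $j+1$. On $T_j$ we have $\varphi\le LB_j+3E_j\le\varphi_*+4E_j$. Thus $S_0\subseteq T_j\subseteq S_{4E_j}$.

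For each retained $H$, the polytope $K_H$ contains a point of $S_{4E_j}$. By Lemma 4(ii), the image of this point lies within $6p$ edge lengths of $H$. So Lemma 5 shows that $\lesssim G(4^j)$ rectangles are retained. Each candidate costs at most two LPs. The last level satisfies $4^j\le\max\{1,96p^2M/t\}$, and summing over the levels with (2.1) finishes the proof. □

### 2.5. Linear relaxation based branch-and-rescale algorithm

**Algorithm (LRBRA)**

**Step 0. (Initialization).** Given $\epsilon>0$, compute $\ell$, set $T=X$ and construct $\mathrm{EP}(T)$. Set $t=2^{j_0}\epsilon$, where $j_0\ge0$ is the least integer with $2^{j_0}\epsilon\ge M$.

**Step 1. (Termination).** If $t=\epsilon$ or $M=0$, output $x_T$ and stop.

**Step 2. (Branching and reduction).** Set $t:=t/2$ and then $T:=\mathrm{Reduce}(t)$.

**Step 3. (Rescaling).** Construct $\mathrm{EP}(T)$ anew, including the groups, $x_T$, $K$ and $M$. Return to Step 1.

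**Theorem 1.** *For every instance of* SLR *and every $\epsilon>0$,* LRBRA *outputs an $\epsilon$-optimal point. The number of LPs it solves is*
$$
\lesssim1+\log^+\frac\Omega\epsilon+\sum_{j\ge1}G\Big(\frac{\Delta(2^j\epsilon)}{2^j\epsilon}\Big).
$$
*Each LP has at most $n+1$ variables and $m+O(p)$ constraints.*

*Proof.* At every visit to Step 1 we have $S_0\subseteq T\subseteq S_t$. Initially this holds because $t\ge M\ge\Omega$, and Lemma 6 preserves it. If $t=\epsilon$, then $x_T$ is $\epsilon$-optimal. If $M=0$, then $\varphi$ is constant on $K\supseteq S_0$, and $x_T$ is optimal.

By Lemma 3, at Step 1 we also have $M\lesssim\operatorname{osc}_{\operatorname{conv}T}\varphi\le\Delta(t)$. By Lemma 6 and (2.1), the pass through Steps 2 and 3 that starts with $t=2^j\epsilon$ uses $\lesssim1+G(\Delta(t)/t)$ LPs. In Step 0 we have $M\lesssim\Omega$, so $j_0\le\log_2^+(\Omega/\epsilon)+p^{O(1)}$. Summing over $j=1,\dots,j_0$ gives the bound.

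Each $K$ is cut directly from $X$, so constraints do not accumulate from pass to pass. □

**Theorem 2.** *For every instance of* SLR *and every $\epsilon>0$, the number of LPs solved by* LRBRA *is*
$$\lesssim1+\log^+(\Omega/\epsilon)+G(D/\epsilon).$$
*In particular, it is at most (1.2).*

*Proof.* The value $\varphi(x)$ depends only on the affine image $(u_i(x),v_i(x))_{i\le p}\in\mathbb R^{2p}$. By Carathéodory's theorem, every value of $\varphi$ on $\operatorname{conv}S_t$ is taken at a convex combination of $2p+1$ points of $S_t$. Adding these points one at a time raises the upper bound on $\varphi$ by at most $D$ each time. Since also $\Delta(t)\le\Omega$,
$$
\Delta(t)\le\min\{t,\Omega\}+2pD.\tag{2.9}
$$
Hence $G(\Delta(t)/t)\lesssim G(\min\{1,\Omega/t\})+G(D/t)$. Put $t=2^j\epsilon$ and sum over $j\ge1$. By (2.1), the first terms sum to $\lesssim1+\log^+(\Omega/\epsilon)$, and the second terms sum to $\lesssim G(D/\epsilon)$. □

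**Remark 1.** Theorem 1 can be much stronger than Theorem 2, because $\Delta(t)$ depends only on the convex hull of $S_t$. If $\theta\ge1$ and $\Delta(t)\le\theta t$ for all $t\ge\epsilon$, then $\lesssim\theta^{p-1}(1+\log^+(\Omega/\epsilon))$ LPs suffice, however large $D$ is.

Repeated rescaling could make the numbers in the LPs grow from pass to pass. The next theorem shows that rounding prevents this.

**Theorem 3.** *Let the data of* SLR *and $\epsilon$ be rational, with total binary length $L$. The exponents $O(1)$ below are absolute.*

*(i) An $\epsilon$-optimal point can be found in time $\lesssim L^{O(1)}(1+G(D/\epsilon))$.*

*(ii) Given an integer $\theta\ge1$, a point $x\in X$ with $\varphi(x)-\varphi_*\le\max\{\epsilon,D/\theta\}$ can be found in time $\lesssim L^{O(1)}G(\theta)$.*

*Neither algorithm needs to know $D$.*

*Proof.* We use the polynomial bounds for vertices, Gaussian elimination and linear programming in [22]. Linear ratios attain their extrema at vertices. So $\ell$, $\log^+\Omega$ and the logarithms of the maxima of $|u_i|/v_j$ and $v_i/v_j$ on $X$ are at most $L^{O(1)}$.

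We modify the construction of $\mathrm{EP}(T)$. Let $\gamma=2^{-L^{c'}}$ for a large absolute integer $c'$, and let $\Pi_I=z_I+B_I[-1,1]^{r_I}$. Let $Z_I$ consist of the corners of all cubes of the grid $\gamma\mathbb Z^{2|I|-1}$ that contain a vertex of $\Pi_I$. Apply Lemma 1 to $Z_I$, and use the result in place of $(z_I,B_I)$. Also replace each $\varphi_I(x_T)$ by a nearest multiple of $\gamma$, and replace $\varphi(x_T)$ by the sum of these multiples. Since $\Pi_I\subseteq\operatorname{conv}Z_I$, the new $K$ still contains $T$.

Regard $\beta_i$ and $P_I$ as polynomials in $w_I$. Their coefficients, and the coordinates of the points of $\Pi_I$, are at most $2^{L^{O(1)}}$ in absolute value, uniformly in $T$. Before rounding, the proof of Lemma 3 gives $|\beta_i|\lesssim1$ and $|P_I|\lesssim\operatorname{osc}_{\operatorname{conv}T}\varphi$ on $\Pi_I$. Every point of $\operatorname{conv}Z_I$ is within $\gamma$ of $\Pi_I$ in the maximum norm. So for large $c'$, after rounding,
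$$|\beta_i|\lesssim1,\qquad|P_I|\lesssim\operatorname{osc}_{\operatorname{conv}T}\varphi+\epsilon\qquad\text{on }\operatorname{conv}Z_I .$$
By Lemma 1(ii), Lemma 3 remains true with $M\lesssim\operatorname{osc}_{\operatorname{conv}T}\varphi+\epsilon$. Since $t\ge\epsilon$, the bounds in Theorems 1 and 2 are unchanged.

The new frames come from Gaussian elimination on at most $2p$ grid points. Hence all numbers in $\mathrm{EP}(T)$ have length $L^{O(1)}$, with a bound that does not depend on the pass. The levels satisfy $j\le L^{O(1)}$, and each $x^H$ is a vertex. So every $\mathrm{LP}(H)$ and every polytope of the next set $T$ has size $L^{O(1)}$. We choose $x_T$ and the optimizers in Lemma 1 at vertices of these polytopes. Then the next unrounded frame has size $L^{O(1)}$ too, and rounding restores the original bound. This proves (i).

For (ii), inequality (2.9) gives $M\le C(2t+2pD)$ at Step 1, for a fixed $C=2^{p^c}$. Stop at Step 1 also when $M>C(2+2p\theta)t$. In that event $t<D/\theta$, and $x_T\in S_t$ is the required point. There are at most $L^{O(1)}$ passes. Each pass that is executed has $M/t\lesssim\theta$, so it uses $\lesssim G(\theta)$ LPs. □

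## 3. Theoretical comparisons

We compare the bounds analytically; no numerical experiments are reported.

**Proposition 1.** *For every continuous quasiconvex function $\phi$ on $X$, we have $D\le\operatorname{osc}_X(\varphi-\phi)$. Moreover,*
$$
D\le\sum_{i<p}R_i\min\{1,\ln\kappa_i\},\qquad G(D/\epsilon)\lesssim(R\ln\kappa/\epsilon)^{(p-1)/2}.
$$

*Proof.* The first claim follows from $\phi(x'')\le\max\{\phi(x),\phi(x')\}$ for $x''\in[x,x']$.

For the second, let $x''=(1-\lambda)x+\lambda x'$ with $0<\lambda<1$. The $i$th ratio at $x''$ is the convex combination of its values at $x$ and $x'$ with weights $1-\lambda_i$ and $\lambda_i$, where
$$\frac{\lambda_i}{1-\lambda_i}=\frac{\lambda\,v_i(x')}{(1-\lambda)\,v_i(x)}.$$
The logarithms of these odds for $i$ and $p$ differ by at most $\ln\kappa_i$. So $|\lambda_i-\lambda_p|\le\min\{1,\ln\kappa_i\}$, and
$$\varphi(x'')\le(1-\lambda_p)\varphi(x)+\lambda_p\varphi(x')+\sum_{i<p}R_i\min\{1,\ln\kappa_i\}.$$
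The last claim follows from $\ell\min\{1,\ln\kappa\}\le12\ln\kappa$. □

The defect can be far smaller than the range of the sum, which can in turn be far smaller than the ranges of the ratios.

**Problem 1.** Let $p=3$, $X=[-1,1]$, $N\ge2$, $0\le\gamma\le\frac12$, and
$$
\varphi(x)=\frac{N^3}{1-x/N}-\frac{N^3}{1+x/N}-2(N^2+\gamma^2)x=\frac{2x^3}{1-x^2/N^2}-2\gamma^2x .
$$

Here $R_1=R_2\ge2N^2$ and $2/N\le\kappa_i-1\le2$, so (1.1) is at least $2N/\epsilon$. On the other hand, $|\varphi|\le5$ and $\Omega\ge3$. Since $\varphi'\ge6x^2-2\gamma^2$, the total decrease of $\varphi$ is at most $4\gamma^3$, and so $D\le4\gamma^3$. By Theorem 2, LRBRA solves $O(1+\log^+(1/\epsilon)+\gamma^3/\epsilon)$ LPs, uniformly in $N$.

Underestimating each ratio separately by a convex function cannot match this. The second ratio has second derivative at most $-N/2$. On an interval of length $l$, any convex underestimator of it therefore misses it by at least $Nl^2/16$ at the midpoint. To certify even $\varphi\ge\varphi_*-1$ in this way, one needs $Nl^2/16\le11$. A partition of $X$ into such intervals has at least $\sqrt N/7$ members, which is exponential in the binary length of $N$.

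It remains to show that the term $G(D/\epsilon)$ is needed. Consider a deterministic algorithm that has access to
$$Y=\{(u_i(x),v_i(x))_{i\le p}:x\in X\}$$
only through queries and must output a point of $Y$. A *query* is a lower semicontinuous quasiconvex function $\phi$ on $\{v>0\}$, with the value $+\infty$ allowed. The answer is a minimizer of $\phi$ on $Y$. Every LP solved by LRBRA is such a query.

**Theorem 4.** *Let $\Lambda\ge1$ and $\epsilon>0$, and suppose that $N=\lfloor\frac17\min\{1/\epsilon,\sqrt{\Lambda/\epsilon}\}\rfloor\ge2$. If such an algorithm returns an $\epsilon$-optimal point for all instances with $D\le p-1$ and $\ln\kappa\le\Lambda$, then it makes at least $N^{p-1}-1$ queries on one of them.*

*Proof.* For $a\in\{1/N,2/N,\dots,1\}^{p-1}$, let $z_a\in\mathbb R^{2p}$ have coordinates
$$v_i=e^{\Lambda a_i},\quad u_i=a_iv_i\quad(i<p),\qquad v_p=1,\quad u_p=-\sum_{i<p}a_i .$$
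View a convex combination of these points as the expectation of $z_a$ for a random $a$. At that point,
$$\varphi=\sum_{i<p}\frac{\operatorname{Cov}(v_i,a_i)}{\mathbb Ev_i}\in[0,p-1].$$
Let $\pi_i$ be the largest probability of a single value of $a_i$. With an independent copy $a'$,
$$
2\operatorname{Cov}(v_i,a_i)=\mathbb E(v_i-v_i')(a_i-a_i')\ge\frac1N\tanh\frac\Lambda{2N}\;\mathbb E\big[(v_i+v_i')\mathbf 1_{a_i\ne a_i'}\big]\ge\frac2N\tanh\frac\Lambda{2N}\,(1-\pi_i)\,\mathbb Ev_i .
$$

Let $Y_0$ be the convex hull of the midpoints $(z_a+z_{a'})/2$ with $a\ne a'$. Each of its points is a combination with all weights at most $1/2$, and then $\sum_i(1-\pi_i)\ge1/2$. Hence, on $Y_0$,
$$\varphi\ge\frac1{6N}\min\{1,\Lambda/N\}>\epsilon .$$
Each instance $X=Y=Y_a:=\operatorname{conv}(Y_0\cup\{z_a\})$ has $\varphi_*=0$, $D\le\Omega\le p-1$ and $\ln\kappa\le\Lambda$.

A convex set disjoint from $Y_0$ meets at most one $Y_a$. Otherwise it contains a segment from $Y_a$ to $Y_{a'}$ with $a\ne a'$, and some open half-space contains this segment and misses $Y_0$. That half-space contains $z_a$ and $z_{a'}$, and hence their midpoint, which is a contradiction.

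Answer each query with a minimizer on $Y_0$. The answer is valid for $Y_a$ unless the convex set $\{\phi<\min_{Y_0}\phi\}$ meets $Y_a$. So each query excludes at most one instance, and after fewer than $N^{p-1}-1$ queries two instances remain. An $\epsilon$-optimal point lies outside $Y_0$, so it cannot belong to both. Thus the algorithm cannot yet stop. □

## 4. Conclusions

For a fixed number of ratios, the cost of solving SLR is governed by the failure of the sum to be quasiconvex, up to an additive logarithmic term. The algorithm groups the ratios, branches with linear relaxations, and refits its coordinates to the near-optimal set. Its bound (1.2) is logarithmic in $1/\epsilon$ for $\epsilon\ge D$, and it remains valid in a form free of $\kappa$. Its last term is sharp for deterministic query algorithms, up to a factor depending on $p$. It remains open whether $C_p$ can be reduced to $2^{O(p\log p)}$, and whether the rescaling step helps in practice.
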